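# Designing Private Line Networks with Few Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the private line network design problem of Brockmüller, Günlük and Wolsey, in which only $h$ hub nodes may carry transit traffic, and ask what a small hub set guarantees about cuts that involve a single edge or node. For subadditive tariffs, we show that a polynomially separable family of edge inequalities gives a bound within a factor $4h+6$ of the optimum, whatever the number of sites and demands. A design within this factor is found in polynomial time. The linear dependence on $h$ is best possible, already when the batch size is so large that all tariffs are fixed charges. The convex hulls of all single-node sets still leave a gap of order $h$. Moreover, there is a constant $\gamma>0$ such that, for every sufficiently large fixed $h$, approximating the optimum within $\gamma h$ is NP-hard. Without subadditivity, no constant factor is achievable with three hubs unless P = NP.

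## 1 Introduction

The subject of this paper is a capacitated network design problem with restricted routing. Capacity is leased on the edges of a complete graph, in single units at nonlinear cost and in batches of $m$ units. Each demand follows one path, whose intermediate nodes must belong to a given set of $h$ hubs. The total leasing cost is minimized.

Brockmüller, Günlük and Wolsey [2] solved instances of this problem arising in a corporate network, using only *local* cuts, each of which involves one edge or one node. Global cut-set inequalities are usually decisive in such models, and they suggested that the small number of hubs might explain why local cuts sufficed. This raises three questions. Is the gap left by local cuts bounded by a function of $h$ alone? If so, how fast does that function grow? Can any other polynomial method do essentially better?

Single-edge sets have since been studied by Atamtürk and Rajan [1], van Hoesel et al. [10], and Greening, Dey and Erera [9], with emphasis on facets, separation and computation. Worst-case guarantees come mainly from the literature on buy-at-bulk design. Chekuri et al. [3] gave a polylogarithmic ratio, and Chekuri and Jain [4] rounded the linear relaxation and treated connections between sets. Gholami and Hajiaghayi [8] obtained a ratio logarithmic in the number of demands when every node may carry transit traffic. All these bounds grow with the number of demands.

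The closest bounds of the kind sought here concern the coverage problem in multi-interface networks. This is the fixed-charge case in which every path passes through exactly one hub, with hubs playing the role of interfaces. For costs that depend only on the interface, Klasing, Kosowski and Navarra [14] gave an $(h-1)$-approximation. They proved APX-hardness for fixed $h\ge3$, and logarithmic hardness when $h$ is part of the input. Szyfelbein and Richer [15] obtained ratio $h$ for node-dependent costs. We know of no earlier hardness factor for fixed $h$ that grows with $h$.

The paper is organized as follows. Section 2 gives the formulation, and Section 3 isolates the inequalities of [2] that we need. In Section 4 we show that, for subadditive tariffs, these inequalities leave a gap of at most $4h+6$. In Section 5 we show that their gap can exceed $8h/27$, and that all local cuts together still leave a gap of order $h$. Section 6 contains the main negative result: for every large fixed $h$, a ratio $\gamma h$ is NP-hard to achieve.

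Thus, for subadditive tariffs and unrestricted batch size, edge inequalities give the best guarantee in terms of $h$ available in polynomial time, up to a constant factor, unless P = NP. The same reduction determines the order of approximability of multi-interface coverage with node-dependent costs.

## 2 A Formulation

We are given a node set $V$, a hub set $H\subseteq V$ with $|H|=h\ge1$, and a set $Q$ of demands. Demand $q$ has two distinct end nodes and a positive integer size $d_q$. A simple path between its ends is *admissible* if all intermediate nodes are hubs, so it has at most $h+1$ edges. Nodes outside $H$ are called *sites*. An edge is a *backbone*, *access* or *direct* edge according as two, one or none of its ends are hubs. We write $d_S=\sum_{q\in S}d_q$ and $[n]=\{1,\dots,n\}$.

On edge $e$ one may install $k\le\kappa_e<m$ single units at cost $c_{e,k}\ge0$, together with any number of batches of $m$ units at cost $f_e\ge0$ each. Let $N^q$ be the incidence matrix of the arcs that lie on admissible paths for $q$, and let $\delta^q$ be the supply vector of a unit flow between the ends of $q$. The problem $(P)$ of [2] is

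$$\min\ \sum_e\Big(\sum_{k=1}^{\kappa_e}c_{e,k}z_{e,k}+f_ey_e\Big) \tag{1}$$

subject to

$$N^qw^q=\delta^q\quad\text{for } q\in Q, \tag{2}$$

$$\sum_q d_q\omega^q_e\le\sum_{k=1}^{\kappa_e}kz_{e,k}+my_e,\qquad \sum_{k=1}^{\kappa_e}z_{e,k}\le1\quad\text{for all } e. \tag{3}$$

Here $\omega^q_e=w^q_{uv}+w^q_{vu}$ for $e=\{u,v\}$, with absent arc variables read as zero. The variables $w,\omega,z$ are binary, and the $y_e$ are nonnegative integers. The optimal value is denoted by $Z^*$.

### 2.1 Tariffs

The *tariff* $\varphi_e(s)$ is the least cost of installing capacity at least $s$ on $e$. It is *subadditive* if $\varphi_e(s+s')\le\varphi_e(s)+\varphi_e(s')$ for all nonnegative integers $s,s'$. In other words, splitting an order never saves money. This holds, for example, if the sequence $0,c_{e,1},\dots,c_{e,\kappa_e},f_e,\dots,f_e$, indexed by $0,\dots,m$, is nondecreasing and concave.

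An instance is *fixed-charge* if $m\ge d_Q$ and all $\kappa_e=0$. One then pays $f_e$ for each edge used, and the tariffs are subadditive. In our constructions an edge is *free* if its cost is zero. It is *forbidden* if its cost is so large that no optimal solution uses it.

### 2.2 The Local Bound

For $v\in V$, consider the variables on the edges and arcs incident with $v$. The *star set* of $v$ consists of their integer values that satisfy flow conservation at $v$ and satisfy (3) on each incident edge. The *local bound* $Z_{\rm loc}$ is the minimum of (1) over all fractional points whose restriction to each star lies in the convex hull of its star set. No family of inequalities, each valid for a single edge set or a single star set, gives a better bound.

## 3 The Edge Capacity Submodel

It is convenient to treat all capacity options alike. A *cable* $j$ is a pair $(e,k)$ with $k\in\{1,\dots,\kappa_e,m\}$. Its *capacity* is $k_j=k$. Its *price* $p_j$ and its variable $x_j$ are $c_{e,k}$ and $z_{e,k}$ if $k<m$, and $f_e$ and $y_e$ if $k=m$. Let $J(e)$ be the set of cables on $e$. The objective (1) becomes $\sum_jp_jx_j$.

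We use the inequalities

$$\sum_{q\in S}d_q\omega^q_e\le\sum_{j\in J(e)}\min\{k_j,d_S\}\,x_j\qquad\text{for } S\subseteq Q. \tag{4}$$

For $d_S\ge m$ they follow from (3). For $0<d_S<m$ they are the inequalities (12) of [2], with the nonnegative terms for $q\notin S$ dropped. The next proposition identifies them with a disaggregated formulation of the type studied by Croxton, Gendron and Magnanti [5].

**Proposition 1** *The inequalities (4) are valid for $(P)$. A nonnegative point satisfies them on edge $e$ if and only if there are numbers $\omega^q_j\ge0$, for $q\in Q$ and $j\in J(e)$, such that*

$$\sum_{j\in J(e)}\omega^q_j=\omega^q_e,\qquad \omega^q_j\le x_j,\qquad \sum_qd_q\omega^q_j\le k_jx_j. \tag{5}$$

**Proof.** Consider an integer solution. If some installed cable on $e$ has $k_j\ge d_S$, the right side of (4) is at least $d_S$. Otherwise it equals the installed capacity. In both cases (4) holds.

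For the second claim, form a network with a node for each demand and a node for each cable of $J(e)$. Join a source to $q$ with capacity $d_q\omega^q_e$, join $q$ to $j$ with capacity $d_qx_j$, and join $j$ to a sink with capacity $k_jx_j$. System (5) is solvable exactly when some flow saturates all source arcs. The cheapest cut whose source side contains precisely the demands in $S$ has capacity

$$\sum_{q\notin S}d_q\omega^q_e+\sum_{j\in J(e)}\min\{k_j,d_S\}x_j .$$

The max-flow min-cut theorem gives the claim. ∎

Let $(LP)$ be the linear relaxation of $(P)$ with (4) added, and let $Z_{LP}$ be its value. By Proposition 1, the inequalities can be separated by a minimum cut computation, and $(LP)$ has an extended formulation of polynomial size. Also $Z_{LP}\le Z_{\rm loc}\le Z^*$.

**Example.** The other family derived in [2] for this edge set, numbered (13) there, cannot replace (4). For unit demands and $0<|S|<m$ it reads

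$$\sum_{k\ge|S|}z_{e,k}+y_e+|S|-1\ge\sum_{q\in S}\omega^q_e .$$

Take two hubs, an integer $s\ge2$, $m=s^2$, and a site $v$ with unit demands to $s$ other sites. The two access edges of $v$ have $c_{e,k}=k$ for $k<s$, and $f_e=s$. The other access edges are free, and all remaining edges are forbidden. The tariffs are subadditive and $Z^*=s$. On both access edges of $v$, put $\omega^q_e=z_{e,1}=1/2$ and $y_e=1/(2s)$. This point satisfies (3) and the whole family, and it costs $2$. ∎

## 4 Rounding the Edge Relaxation

Fix a solution of $(LP)$ of cost $Z$, together with numbers $\omega^q_j$ satisfying (5). As is standard in buy-at-bulk design [3], we give cable $j$ the *length* $\ell_j=p_j/k_j$, and control prices and path lengths separately.

A demand may spread its flow over about $h^2/4$ edges of a backbone cut, so rounding at a common threshold only gives a bound of order $h^2$. Instead we let all backbone cables pay jointly for at most $h-1$ purchases.

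### 4.1 The Procedure

Fix $\alpha>0$, and give each cable $j$ an initial *credit* $\alpha x_j$. The cables are scanned in nondecreasing order of length, as in Kruskal's algorithm, and some of them are *bought*.

At any moment, the *clusters* are the connected components of $H$ under the backbone cables bought so far. A hub is *attached* to its own cluster only. A site is attached to a cluster if a bought cable joins it to a hub of that cluster. There are three kinds of *pool*:

- The *backbone pool* consists of the scanned cables joining hubs in different clusters.
- For each site $v$ and each cluster $C$ to which $v$ is not attached, the *access pool* $(v,C)$ consists of the scanned cables between $v$ and $C$.
- For each direct edge on which nothing has been bought, its *direct pool* consists of the scanned cables on that edge.

After scanning each cable, apply the following rule as long as possible, updating clusters and pools after every purchase.

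> If some pool has total credit at least $1$, buy a cable of least price in that pool, and remove a total of exactly one unit of credit from the cables of the pool, keeping all credits nonnegative.

A bought cable never belongs to a pool again, so the procedure runs in polynomial time.

**Proposition 2** *The bought cables have total price at most $\alpha Z$.*

**Proof.** If a purchase removes credit $r_j$ from each cable $j$ of a pool, then $\sum_jr_j=1$, so the price paid is at most $\sum_jr_jp_j$. Over the whole run, cable $j$ loses at most $\alpha x_j$. ∎

### 4.2 Routing the Demands

For the analysis, we define a random route $R_q$ for each demand. Decompose $w^q$ into simple paths and cycles, and choose one of the paths with probability equal to its weight. This path is admissible. On each of its edges $e$, choose cable $j\in J(e)$ with probability $\omega^q_j/\omega^q_e$, and let $R_q$ be the set of chosen cables. Write $\Lambda_q$ for the expected total length of $R_q$. By (5),

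$$\Pr(j\in R_q)\le\omega^q_j\le x_j,\qquad \sum_qd_q\Lambda_q\le\sum_j\ell_jk_jx_j=Z. \tag{6}$$

**Proposition 3** *Consider a moment at which the purchase rule does not apply, and let $J'$ be the set of scanned cables. If the bought cables contain no admissible path for $q$, then $\Pr(R_q\subseteq J')<(h+2)/\alpha$.*

**Proof.** Suppose that $g$ backbone cables have been bought, so that there are $h-g$ clusters. We first bound the $x$-weight of each pool.

The cables in the backbone pool have less than one unit of credit left, and together they have lost at most $g$ units. Their $x$-weight is therefore less than $(g+1)/\alpha$.

The cables in an access pool $(v,C)$ have lost no credit. Indeed, a loss would have come from a purchase attaching $v$ to an earlier cluster contained in $C$, and $v$ would now be attached to $C$. Likewise, the cables in a direct pool have lost no credit. Each of these pools has $x$-weight less than $1/\alpha$.

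No cluster has both ends of $q$ attached to it, since otherwise the bought cables would contain an admissible path. For each cluster $C$, select an end $v_C$ of $q$ that is not attached to $C$.

Now suppose $R_q\subseteq J'$. The hubs on this route are consecutive, and there are three cases.

1. The route contains no hub. Then it uses a cable in the direct pool of the edge joining the ends of $q$.
2. It contains hubs of different clusters. Then it uses a cable in the backbone pool.
3. It contains hubs, all in one cluster $C$. As $v_C$ lies on the route and is not in $C$, it is a site. The route then uses a cable in the pool $(v_C,C)$.

By (6) and the union bound,

$$\Pr(R_q\subseteq J')<\frac{1+(g+1)+(h-g)}{\alpha}=\frac{h+2}{\alpha}.\qquad∎$$

**Theorem 4** *If all tariffs are subadditive, then a solution of $(P)$ of cost at most $(4h+6)Z_{LP}$ can be found in polynomial time. For fixed-charge instances the factor is $h+2$. The number $h$ may be part of the input.*

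**Proof.** Run the procedure on an optimal solution of $(LP)$, with $\alpha=2(h+2)$. Route each demand on a shortest admissible path of bought cables.

Fix $q$, and let $J'$ be the set of cables of length at most $2\Lambda_q$. This set is an initial segment of the scanning order. By Markov's inequality, $\Pr(R_q\subseteq J')\ge1/2$; if $\Lambda_q=0$, the probability is $1$. By Proposition 3, an admissible path for $q$ has been bought once $J'$ has been processed. It has at most $h+1$ cables, all in $J'$. So the path chosen for $q$ has length at most $2(h+1)\Lambda_q$.

Let $D_j$ be the total demand routed over cable $j$. By monotonicity and subadditivity of $\varphi_e$,

$$\varphi_e\Big(\sum_{j\in J(e)}D_j\Big)\le\sum_{j\in J(e)}p_j\Big\lceil\frac{D_j}{k_j}\Big\rceil\le\sum_{j\in J(e)\text{ bought}}(p_j+\ell_jD_j).$$

Sum over all edges. By Proposition 2 and (6), the total cost is at most

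$$2(h+2)Z_{LP}+2(h+1)\sum_qd_q\Lambda_q\le(4h+6)Z_{LP}.$$

For a fixed-charge instance, take $\alpha=h+2$. Proposition 3, with $J'$ the set of all cables, shows that every demand has an admissible path of bought cables. One batch suffices on each edge, so Proposition 2 gives the result. ∎

## 5 Lower Bounds on the Gap

The instances in this section are fixed-charge and have unit demands. For such instances, (4) is equivalent to $\omega^q_e\le y_e$ for all $q$ and $e$. Each demand sends at least one unit across every cut separating its ends. Hence every solution of $(LP)$ also satisfies the cut-set inequalities (14) and (16) of [2], and adding them does not affect the bounds below.

### 5.1 Edge Inequalities

**Proposition 5** *For every multiple $h$ of $3$, there is a fixed-charge instance with $h$ hubs and $Z^*>\frac{8h}{27}Z_{LP}$.*

**Proof.** Let $h=3k$, and give every backbone edge cost $1$. For each $k$-subset $A$ of $H$, create a site $v_A$ with free edges to the hubs in $A$. All other edges are forbidden. There is a demand between $v_A$ and $v_B$ whenever $A\cap B=\emptyset$.

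Route half of this demand uniformly over the edges between $A$ and $B$. Route the other half uniformly over the two-edge paths from $A$ to $B$ through the remaining $k$ hubs. Each backbone edge carries at most $1/(2k^2)$ of the demand. Therefore $Z_{LP}\le\binom{3k}{2}/(2k^2)<9/4$.

Suppose that all backbone components of an optimal integer solution have at most $2k$ hubs. Then some union of components has between $k$ and $2k$ hubs: take a component with at least $k$ hubs if there is one, and otherwise add components one at a time. Choosing $A$ inside this union and $B$ outside it gives a demand with no route. So some component has more than $2k$ hubs, and $Z^*\ge2k$. ∎

### 5.2 All Local Inequalities

The next construction uses no backbone edges, and it will also be the basis of the hardness proof.

Let $t\ge20$ be a multiple of $4$. For words $T,U\in[16]^t$, let $\Delta(T,U)=\{i:T_i\ne U_i\}$. Following the Gilbert–Varshamov argument, take a maximal set $\mathcal C\subseteq[16]^t$ in which distinct words satisfy $|\Delta(T,U)|\ge3t/4$. Put $K=|\mathcal C|$.

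The number $a$ of positions in which a uniformly random word agrees with a given word satisfies $\mathbb E\,4^a=(19/16)^t$. Hence $\Pr(a>t/4)\le(19/(16\sqrt2))^t$. By maximality, every word agrees with some member of $\mathcal C$ in more than $t/4$ positions. It follows that

$$K\ge(16\sqrt2/19)^t\ge1.19^t. \tag{7}$$

The instance $I_t$ has $32t$ hubs $(\sigma,i,\beta)$, with $\sigma\in\{0,1\}$, $i\in[t]$ and $\beta\in[16]$. It has $2K$ sites $(\sigma,T)$, with $T\in\mathcal C$. Site $(\sigma,T)$ has

- for each $i\in[t]$, a *paid* edge of cost $1$ to hub $(\sigma,i,T_i)$;
- for each $i\in[t]$ and each $\beta\ne T_i$, a free edge to hub $(1-\sigma,i,\beta)$.

All other edges are forbidden. There is a demand between $(0,T)$ and $(1,U)$ whenever $T\ne U$.

The two ends of this demand have the common hubs $(0,i,T_i)$ and $(1,i,U_i)$ for $i\in\Delta(T,U)$, and no others. Each common hub is reached by a paid edge from one end and by a free edge from the other. So the demand can be routed exactly when one of its ends installs its paid edge at some position in $\Delta(T,U)$.

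A *profile* $L$ assigns a set $L(\sigma,T)\subseteq[t]$ to each site. Its *size* is $|L|=\sum_{\sigma,T}|L(\sigma,T)|$. It is *feasible* if

$$\big(L(0,T)\cup L(1,U)\big)\cap\Delta(T,U)\ne\emptyset\quad\text{for all distinct }T,U\in\mathcal C. \tag{8}$$

The optimal value of $I_t$ is the least size of a feasible profile.

**Proposition 6** *Every feasible profile has size at least $Kt/128$.*

**Proof.** Put $L_T=L(0,T)\cup L(1,T)$, and call the pair $(L_T,T|_{L_T})$ the *pattern* of $T$. Distinct words have distinct patterns. Otherwise two words $T\ne U$ would agree on $L_T=L_U$, a set containing $L(0,T)\cup L(1,U)$, contrary to (8).

The number of possible patterns with $|L_T|\le t/64$ is

$$\sum_{i\le t/64}\binom ti16^i\le1024^{t/64}\Big(1+\frac{16}{1024}\Big)^t\le1.14^t .$$

By (7) and $t\ge20$, this is at most $K/2$. So at least $K/2$ words have $|L_T|>t/64$. ∎

**Proposition 7** *The instance $I_t$, which has $h=32t$ hubs, satisfies $Z^*\ge\frac{t}{256}Z_{\rm loc}$.*

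**Proof.** Put $y_e=1/t$ on paid edges and $y_e=1$ on free edges. Split each demand equally among its $2|\Delta|$ common hubs, where $\Delta=\Delta(T,U)$. This point costs $2K$. It satisfies $\omega^q_e\le y_e$, because $2|\Delta|\ge t$. By Proposition 6, it suffices to show that its restriction to every star lies in the convex hull of the star set.

At a hub, draw $\theta$ uniformly from $[0,1)$. Set each variable to $1$ if its value exceeds $\theta$, and to $0$ otherwise. The entering and leaving arcs of a demand have equal values, so flow conservation is preserved, as is $\omega^q_e\le y_e$. The expectation is the given point.

At a site, draw $i$ uniformly from $[t]$, and install paid edge $i$ together with all free edges. For each demand at this site, if $i\in\Delta$, use the paid edge with probability $t/(2|\Delta|)$. In all remaining cases, use one of the $|\Delta|$ free edges to the common hubs of the demand, chosen uniformly. Each of its $|\Delta|$ paid edges is then used with probability $1/(2|\Delta|)$. The remaining probability $1/2$ is shared equally by its $|\Delta|$ free edges. The expectation is again the given point. ∎

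## 6 Hardness for a Fixed Number of Hubs

For fixed $t$, the instance $I_t$ has constant size. To obtain hard instances, we take many copies of its sites and connect them according to a family of graphs. The hubs are not copied.

### 6.1 Two Known Results

A *2-to-1 game* is a bipartite multigraph with a probability distribution on its edges. Each edge $e=(a,b)$ carries a map $\pi_e:[2n]\to[n]$, all of whose fibres have two elements. A labelling $\lambda$ gives each left vertex $a$ a label in $[2n]$ and each right vertex $b$ a label in $[n]$. It *satisfies* $e$ if $\pi_e(\lambda(a))=\lambda(b)$. The *value* of the game is the largest probability with which a labelling satisfies a random edge. Vertices are weighted by the marginals of the edge distribution.

**Theorem A** (Dinur, Khot, Kindler, Minzer and Safra [6]; Khot, Minzer and Safra [12]) *For every $\eta>0$, it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$, with $n$ bounded in terms of $\eta$.*

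Call a left vertex *perfect* under a labelling if all its edges are satisfied. We use the following strengthening, obtained by a device of Khot and Regev [13].

**Corollary.** *Theorem A remains true if, in the first case, some labelling is required to have perfect vertices of total weight at least $1-\eta$.*

**Proof.** Assume $\eta<1$, let $D=\lceil4/\eta^2\rceil$, and apply Theorem A with $\eta_0=\eta/D$. The new left vertices are the tuples $(a;e_1,\dots,e_D)$, drawn by choosing $a$ and then $D$ independent edges at $a$. A tuple is joined, with equal probabilities, to the right ends of $e_1,\dots,e_D$, using the same maps. In the first case, a tuple labelled like $a$ is perfect with probability at least $1-D\eta_0=1-\eta$.

In the second case, fix labels on the right. Let $\rho_a(s)$ be the probability that label $s$ satisfies a random edge at $a$. Then $\sum_s\rho_a(s)=2$ and $\mathbb E_a\max_s\rho_a(s)\le\eta_0$. If $F_s$ is the fraction of the edges of a tuple that $s$ satisfies, then

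$$\big(\mathbb E\max_sF_s\big)^2\le\mathbb E\sum_sF_s^2\le\mathbb E_a\sum_s\Big(\frac{\rho_a(s)}D+\rho_a(s)^2\Big)\le\frac2D+2\eta_0\le\eta^2 .$$

So the new game has value at most $\eta$. ∎

Let $\Omega$ be a finite set with the uniform measure. Expand $f:\Omega^n\to[0,1]$ in the product basis formed from an orthonormal basis of $\mathbb R^\Omega$ that contains the constant function. The *low-degree influence* $I_j^{\le r}(f)$ is the sum of the squared coefficients of the basis functions that depend on coordinate $j$ and on at most $r$ coordinates in all.

We use the following facts from [7, Section 2.2]. The quantity $I_j^{\le r}(f)$ is convex in $f$ and at most $1$, and $\sum_jI_j^{\le r}(f)\le r$. If $\bar f$ is obtained from $f$ by grouping its coordinates into pairs, and pair $j$ consists of $s$ and $s'$, then

$$I_j^{\le r}(\bar f)\le I_s^{\le2r}(f)+I_{s'}^{\le2r}(f). \tag{9}$$

**Theorem B** (Dinur, Mossel and Regev [7], a special case of Theorem 3.1) *Let $M$ be a symmetric stochastic matrix on $\Omega$ whose eigenvalue $1$ is simple and whose other eigenvalues have modulus less than $1$. For every $\mu>0$ there are $\tau>0$ and $r$, independent of $n$, with the following property. If $g:\Omega^n\to[0,1]$ satisfies $\mathbb Eg\ge\mu$ and $\langle g,M^{\otimes n}g\rangle=0$, then $I_j^{\le r}(g)\ge\tau$ for some $j$.*

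### 6.2 Simultaneous Independent Sets

The construction below adapts the colouring reduction of [7]. The additional requirement is that a single colouring must supply independent sets in many graphs at once. Graphs may have loops, and an independent set contains no edge or loop.

**Proposition 8** *Fix a positive multiple $t$ of $4$ and $\varepsilon>0$. Suppose we are given a finite set $W$, a rational probability measure $\nu$ on $W$, and a graph $G_B$ on $W$ for each $B\subseteq[t]$ with $|B|=t/4$. It is NP-hard to distinguish the following cases.*

*(Yes) There are $W'\subseteq W$ with $\nu(W')\ge1-\varepsilon$ and a map $\chi:W'\to[t]$ such that $\chi^{-1}(B)$ is independent in $G_B$ for every $B$.*

*(No) No $G_B$ has an independent set of measure at least $\varepsilon$.*

**Proof.** Let $\Omega=[t]^2$, and let $\Omega_B$ be the set of pairs with at least one entry in $B$. This set has measure $7/16$. Define a Markov chain $M_B$ on $\Omega$ as follows. From $\Omega_B$, it moves to a uniform element of $\Omega\setminus\Omega_B$. From $\Omega\setminus\Omega_B$, it moves to a uniform element of $\Omega_B$ with probability $7/9$, and to a uniform element of $\Omega\setminus\Omega_B$ otherwise.

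The matrix $M_B$ is symmetric. It has rank two, and its nonzero eigenvalues are $1$ and $-7/9$. Take $\tau$ and $r$ from Theorem B with $\mu=\varepsilon/2$; by symmetry they do not depend on $B$. We reduce from the games of the Corollary, with

$$\eta<\min\{\varepsilon,\ \varepsilon\tau^2/(64r)\}.$$

Let $W$ consist of the pairs $(a,x)$, where $a$ is a left vertex and $x\in[t]^{2n}$. Under $\nu$, the vertex $a$ is drawn according to its weight and $x$ is uniform. For an edge $e$, let $x^e\in\Omega^n$ be the string whose $j$-th entry is the pair of entries of $x$ indexed by $\pi_e^{-1}(j)$, in increasing order of index. The map $x\mapsto x^e$ is a bijection.

Join $(a,x)$ and $(a',x')$ in $G_B$ if there are edges $e=(a,b)$ and $e'=(a',b)$, possibly equal, such that no $j$ has both $x^e_j$ and $(x')^{e'}_j$ in $\Omega_B$. As $t$ and $n$ are bounded, this construction takes polynomial time.

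*The Yes case.* Let $\lambda$ be a labelling as in the Corollary. Let $W'$ consist of the pairs $(a,x)$ with $a$ perfect, and put $\chi(a,x)=x_{\lambda(a)}$. Suppose that $(a,x),(a',x')\in W'$ are joined in $G_B$ through $e$, $e'$ and $b$. Their colours are entries of $x^e_{\lambda(b)}$ and $(x')^{e'}_{\lambda(b)}$ respectively. One of these two pairs has no entry in $B$, so the colours are not both in $B$.

*The No case.* Suppose that $A$ is independent in $G_B$ and $\nu(A)\ge\varepsilon$. We show that the game has value greater than $\eta$.

Let $f_a$ be the indicator function of $\{x:(a,x)\in A\}$. For $e=(a,b)$, define $f_e:\Omega^n\to\{0,1\}$ by $f_e(x^e)=f_a(x)$. Let $g_b$ be the average of $f_e$ over a random edge at $b$.

The chain $M_B$ never moves from $\Omega_B$ to $\Omega_B$. So independence of $A$ gives $\langle f_e,M_B^{\otimes n}f_{e'}\rangle=0$ for all edges $e,e'$ at $b$. Hence $\langle g_b,M_B^{\otimes n}g_b\rangle=0$.

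Since $\mathbb E_b\,\mathbb Eg_b=\nu(A)\ge\varepsilon$, the vertices $b$ with $\mathbb Eg_b\ge\varepsilon/2$ have total weight at least $\varepsilon/2$. By Theorem B, each of them has a label $\lambda(b)$ with $I^{\le r}_{\lambda(b)}(g_b)\ge\tau$. For such a vertex $b$, convexity and (9) give

$$\mathbb E_{e=(a,b)}\ \max_{s\in\pi_e^{-1}(\lambda(b))}I_s^{\le2r}(f_a)\ge\tau/2,$$

where the expectation is over a random edge at $b$. The maximum never exceeds $1$, so it is at least $\tau/4$ with probability at least $\tau/4$.

Label each left vertex $a$ by a uniformly random element of $\{s:I_s^{\le2r}(f_a)\ge\tau/4\}$, if this set is nonempty. The set has at most $8r/\tau$ elements. Choose all remaining labels arbitrarily. The expected weight of the satisfied edges is at least

$$\frac\varepsilon2\cdot\frac\tau4\cdot\frac\tau{8r}>\eta .\qquad∎$$

### 6.3 The Reduction

**Theorem 9** *There is a constant $\gamma>0$ such that, for every fixed $h\ge1/\gamma$, it is NP-hard to approximate $(P)$ with $h$ hubs within a factor $\gamma h$. This holds for fixed-charge instances with unit demands in which all backbone and direct edges are forbidden.*

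**Proof.** Let $\gamma=2^{-16}$ and $t=4\lfloor h/128\rfloor$. Then $32t\le h$ and $t>h/64\ge20$. Take $\mathcal C$ and $K$ as in Section 5.2. For distinct $T,U\in\mathcal C$, fix a set $B(T,U)\subseteq[t]$ of size $t/4$ containing every position at which $T$ and $U$ agree. We reduce from Proposition 8 with the constant $\varepsilon=2^{-2Kt-1}$.

The hubs are those of $I_t$, together with $h-32t$ hubs all of whose edges are forbidden. For each $\zeta\in W$ and each site $(\sigma,T)$ of $I_t$, create a site $(\sigma,T,\zeta)$. It has the same paid and free edges as $(\sigma,T)$, except that each paid edge now costs $\nu(\zeta)$. All other edges are forbidden.

There is a unit demand between $(0,T,\zeta)$ and $(1,U,\zeta')$ whenever $T\ne U$ and $\zeta\zeta'$ is an edge or loop of $G_{B(T,U)}$. Take $m=|Q|+1$. As before, a demand can be routed exactly when one of its ends installs a paid edge at a position in $\Delta(T,U)$.

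*The Yes case.* Install all free edges. For $\zeta\in W'$, install paid edge $\chi(\zeta)$ at every site $(\sigma,T,\zeta)$. For $\zeta\notin W'$, install all $t$ paid edges at every such site.

Consider a demand between $(0,T,\zeta)$ and $(1,U,\zeta')$. It can be routed if $\zeta$ or $\zeta'$ lies outside $W'$, because $\Delta(T,U)\neq\emptyset$. Otherwise one of $\chi(\zeta),\chi(\zeta')$ lies outside $B(T,U)$, and hence in $\Delta(T,U)$, so again it can be routed. Therefore

$$Z^*\le2K(1+\varepsilon t)\le4K .$$

*The No case.* Consider an optimal solution. For each $\zeta$, the paid edges installed at the sites $(\sigma,T,\zeta)$ form a profile $L_\zeta$. The cost is at least $\sum_\zeta\nu(\zeta)|L_\zeta|$.

Let $L$ be a profile that violates (8) for some $T,U$. The set $\{\zeta:L_\zeta=L\}$ is independent in $G_{B(T,U)}$, since an edge or loop inside it would give a demand with no route. This set therefore has measure less than $\varepsilon$.

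There are $2^{2Kt}$ profiles in all. So the points $\zeta$ with infeasible $L_\zeta$ have total measure at most $1/2$. By Proposition 6,

$$Z^*\ge\frac12\cdot\frac{Kt}{128}=\frac{Kt}{256}.$$

The ratio between the two cases is at least $t/1024>\gamma h$. ∎

In the multi-interface coverage problem, each node of a graph activates some of its available interfaces, and adjacent nodes must share an active interface. The instances just constructed have exactly this form.

**Corollary.** *For every fixed $h\ge1/\gamma$, minimizing the total cost of multi-interface coverage with $h$ interfaces and nonnegative node-dependent costs is NP-hard to approximate within $\gamma h$, even on bipartite graphs.*

The ratio $h$ of the threshold rounding in [15], which also applies to the total cost, is therefore optimal up to a constant factor unless P = NP.

Finally, Theorem 4 needs an assumption on the tariffs.

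**Proposition 10** *If tariffs are not required to be subadditive, then approximating $(P)$ within any constant factor is NP-hard, even with $h=3$, $m=2$ and unit demands.*

**Proof.** Deciding whether a cubic graph $G$ is 3-edge-colourable is NP-complete [11]. Take its vertices as sites and its edges as demands, and add three hubs. A batch costs $F$ on every edge. A single unit costs $1$ on access edges and is unavailable elsewhere.

In a solution without batches, every demand passes through one hub, and demands with a common end use different hubs. Such a solution is a 3-edge-colouring, and every 3-edge-colouring gives such a solution. So $Z^*\le3|V(G)|$ if $G$ is 3-edge-colourable, and $Z^*\ge F$ otherwise. Take $F$ to be a sufficiently large multiple of $|V(G)|$. ∎

## 7 Conclusion

The suggestion of [2] holds in a precise worst-case sense. With subadditive tariffs, the number of hubs alone bounds the gap left by local cuts, and the worst gap has order exactly $h$. The simple edge inequalities (4) already attain this order. Complete descriptions of the star sets do not improve it, and neither does any other polynomially computable lower bound, unless P = NP.

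We have determined the order of growth, but not the constants. In particular, $\gamma$ has not been optimized, and the bounds are far too coarse to predict the gaps observed in [2] with eight or ten hubs. For fixed-charge instances, the worst ratio $Z^*/Z_{LP}$ lies between $8(h-2)/27$ and $h+2$, and its exact rate of growth remains open. Our linear lower bounds also use a large batch size and tariffs unrelated to distance. It would be useful to know the joint dependence on $h$ and $m$, and the corresponding answer for distance rate bands.
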